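\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par}
\newenvironment{proof}{{\em Proof.}}{{\hfill\QED}\medskip}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IU}{\mathbb{U}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\RHinf}{\mathcal{RH}_\infty}

\begin{document}

\title{Robust Instability Radius of Networks: Elementary Proofs of the
Bounds and of the Rank-One Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the two theorems of
Hara, Hori, Iwasaki, Kao and Khong on the robust instability radius (RIR)
of a network of nominally identical agents with a diagonalizable
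connectivity matrix. The first theorem is a table of upper and lower
bounds. Its lower bounds require the transfer function seen by the
uncertainty to be unstable, and we derive all of them from the minimum
principle for harmonic functions. The second theorem gives conditions for
the RIR to equal a small gain bound. It concerns stable agents with
multiplicative uncertainty and an outer weight, a rank-one connectivity
matrix whose nonzero diagonal entries have one sign, and a unique gain
peak. We prove it, including the scalar theory on which it rests, from one
root locus and one application of the Schwarz--Pick lemma.
\end{abstract}

\begin{IEEEkeywords}
Robust instability, Multi-agent networks, Root locus, Schwarz--Pick lemma
\end{IEEEkeywords}

\section{Introduction}

Many biological oscillators, such as the repressilator \cite{Elowitz}, are
networks of similar units operating around an unstable equilibrium.
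Unmodeled dynamics can stop the oscillation by stabilizing that
equilibrium. The robust instability radius (RIR) measures how large a
stable perturbation must be to do so. Computing it is a minimum-norm
version of strong stabilization \cite{Youla}.

Hara, Hori, Iwasaki, Kao and Khong \cite{Source} established two theorems
on the RIR of a network. Their Theorem~1 collects upper and lower bounds.
Its proof uses a block inversion formula, a coprime factorization, and the
small gain theorem for instability of Inoue {\em et al.} \cite{Inoue}.
Their Theorem~2 gives the exact RIR for a class of rank-one networks. It
is reduced to a scalar problem by a two-step optimization and two lemmas
on diagonal scaling, and the scalar problem is then settled by citing
\cite{PCR}.

Most of the difficulty lies in that citation. The theory of \cite{PCR},
like its discrete-time counterpart \cite{Discrete}, has three parts. An
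extended Nyquist criterion characterizes marginal stability. A phase
change rate is maximized by estimating separately the all-pass factors
with real poles, those with complex poles, and the minimum-phase factor.
Finally, a perturbation result from \cite{Margin} converts marginal
stability into stability. The companion paper \cite{Companion} treats
rank-one networks without diagonal scaling, but it takes its scalar theory
from \cite{PCR} as well.

We prove both theorems without using any of these results. The
simplification comes from three steps.
\begin{itemize}
\item If the loop gain is at most one, a stable sensitivity function has
Hermitian part at least $I/2$, and therefore has a stable inverse. This
gives the lower bounds without counting poles or encirclements
(Lemma~\ref{lem:gain}).
\item A single root locus replaces both the extended Nyquist criterion and
the perturbation result (Lemma~\ref{lem:locus}).
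\item The Schwarz--Pick lemma at two conjugate points maximizes the phase
change rate, with no factorization (Lemma~\ref{lem:phase}).
\end{itemize}
The theorems themselves are those of \cite{Source} and keep their numbers.
In Theorem~\ref{thm:bounds} we drop one hypothesis, and we state another
that is tacit in \cite{Source} and without which the lower bounds are
false (Remark~\ref{rmk:hyp}).

The ingredients have precedents. The first step is the classical passage
from bounded real to positive real functions \cite{Anderson}. Raising the
gain of a first-order all-pass perturbation was proposed in \cite{Neuron},
where it was shown to stabilize a class of second-order systems. Root loci
are used for auxiliary statements in \cite[Remark~1]{Companion} and
\cite[Theorem~2(III)]{Discrete}. The inequality in the third step is a
form of Brune's angle condition for positive real functions \cite{Brune}.

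Section~\ref{sec:problem} defines the network and its radii, and
Section~\ref{sec:basic} gives two stability lemmas. The two theorems are
proved in Sections~\ref{sec:bounds} and~\ref{sec:rankone}, and
Section~\ref{sec:concl} concludes. The Appendix discusses the tacit
hypothesis.

\noindent{\bf Notation:}
OLHP, ORHP and CRHP stand for the open left, open right and closed right
half planes. A rational matrix, possibly with complex coefficients, is
{\em stable} if it is proper and has no pole in the CRHP, and
{\em unstable} otherwise. The stable real-rational functions form $\RHinf$.
We write $|x|$ for the Euclidean norm and $\|X\|_\infty$ for the supremum
of the spectral norm of $X(j\omega)$, which is infinite if $X$ has an
imaginary pole. Poles and zeros are counted with multiplicity. By
convention, $1/\infty=0$ and $1/0=\inf\emptyset=\infty$.

\section{Problem Formulation}
\label{sec:problem}

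\subsection{Network Model}

Let $A=[a_{ik}]\in\IR^{n\times n}$, and let
\[
W=\begin{bmatrix} w_{11}&w_{12}\\ w_{21}&h\end{bmatrix},\qquad
H:=W\otimes I_n,
\]
where $W$ is proper and real-rational with no imaginary poles, and the
nominal agent $h$ is strictly proper. For $\Delta\in\RHinf^{n\times n}$,
the network of \cite{Source} is
\begin{equation}\label{sys}
\begin{bmatrix} z\\ y\end{bmatrix}=H\begin{bmatrix} w\\ u\end{bmatrix},
\qquad
\begin{array}{l}
w=\Delta(z+d_\delta)+d_{h1},\\ u=A(y+d_a)+d_{h2}.
\end{array}
\end{equation}
Closing the loop through $A$ gives the map from $w$ to $z$,
\begin{equation}\label{G}
G:=w_{11}I+w_{12}w_{21}AM^{-1},\qquad M:=I-hA.
\end{equation}

\begin{defn}
We say that $\Delta$ {\em stabilizes the network} if the transfer function
from $(d_{h1},d_{h2},d_\delta,d_a)$ to $(z,y,w,u)$ exists and is stable.
We say that $\Delta$ {\em stabilizes $G$} if $S:=(I-\Delta G)^{-1}$ exists
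and both $S$ and $GS$ are stable.
\end{defn}

The following assumption is in force throughout.

\begin{ass}\label{ass}
The matrix $A$ is diagonalizable, and for $\Delta=0$ the transfer function
from $(d_a,d_{h2})$ to $(y,u)$ is unstable.
\end{ass}

\subsection{Robust Instability Radii}

The RIR $\rho_*$ is the infimum of $\|\Delta\|_\infty$ over the diagonal
$\Delta=\diag(\delta_1,\dots,\delta_n)$, $\delta_i\in\RHinf$, that
stabilize the network. The same infimum taken over full matrices $\Delta$
is denoted by $\rho_f$, and over homogeneous $\Delta=\delta I$ by $\rho_h$.
Requiring instead that $\Delta$ stabilize $G$ defines $\rho_*^G$,
$\rho_f^G$ and $\rho_h^G$.

\section{Basic Stability Analysis}
\label{sec:basic}

\subsection{Small Loop Gain}

The first lemma supplies every lower bound in Theorem~\ref{thm:bounds}.
Its last assertion is the bound of \cite{Inoue}.

\begin{lemma}\label{lem:gain}
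Let $G$ be any square proper rational matrix, possibly with complex
coefficients. If $\Delta$ stabilizes $G$ and $\|\Delta G\|_\infty\le1$,
then $G$ is stable. Hence every $\Delta$ that stabilizes an unstable $G$
satisfies $\|\Delta\|_\infty\ge1/\|G\|_\infty$.
\end{lemma}
\begin{proof}
Fix a complex unit vector $x$. Since $Sx-x=\Delta GSx$, we have
$|Sx-x|\le|Sx|$ on the imaginary axis, that is,
\[
\Re(x^*Sx)\ge1/2 .
\]
The left side is harmonic in the ORHP and continuous on
CRHP${}\cup\{\infty\}$. By the minimum principle, the inequality holds in
the whole CRHP. Thus $|Sx|\ge1/2$ there for every unit $x$, so $S^{-1}$ is
stable, and so is $G=(GS)S^{-1}$.
\end{proof}

\subsection{The Characteristic Function}

To compare the two notions of stabilization, define
\[
\chi:=\det(I-\Delta G)\det M,\qquad
V:=\begin{bmatrix} M\\ w_{12}w_{21}A\end{bmatrix},
\]
and consider the condition
\begin{equation}\label{rank}
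\rank\,V(s)=n\quad\mbox{for all $s$ in the CRHP}.
\end{equation}

\begin{lemma}\label{lem:char}
Let $\Delta\in\RHinf^{n\times n}$.
\begin{itemize}
\item[(i)] If $\Delta$ stabilizes the network, it stabilizes $G$.
\item[(ii)] If $H$ is stable, then $\Delta$ stabilizes the network if and
only if $1/\chi$ is stable.
\item[(iii)] If $H$ is stable and \eqref{rank} holds, the converse of (i)
is true.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The maps from $d_{h1}$ to $w$ and $z$ are $S$ and $GS$.

(ii) Let $\nabla:=\diag(\Delta,A)$. The map from $(d_{h1},d_{h2})$ to
$(w,u)$ is $(I-\nabla H)^{-1}$, and the other closed-loop maps are its
products with the stable matrices $H$ and $\nabla$. By Cramer's rule, it
is stable exactly when $1/\det(I-\nabla H)$ is. The lower right block of
$I-\nabla H$ is $M$, with Schur complement $I-\Delta G$, so this
determinant is $\chi$.

(iii) Let $\Delta$ stabilize $G$. Then $F:=M^{-1}S$ is proper, and $VF$ is
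stable because its blocks are $S$ and $GS-w_{11}S$. At a CRHP pole $s_0$
of $F$, the matrix $V(s_0)$ would annihilate the leading Laurent
coefficient of $F$, contrary to \eqref{rank}. Hence $F$ is stable, and so
is $1/\chi=\det F$.
\end{proof}

\section{Upper and Lower Bounds}
\label{sec:bounds}

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and put
\[
g_i:=w_{11}+\frac{w_{12}w_{21}\lambda_i}{1-\lambda_ih},\qquad
\IU:=\{i:\ g_i\mbox{ is unstable}\}.
\]
By \eqref{G},
\begin{equation}\label{modes}
A=T\diag(\lambda_i)T^{-1}\ \Rightarrow\ G=T\diag(g_i)T^{-1}.
\end{equation}
In particular, $G$ is unstable if and only if $\IU\ne\emptyset$. Define
\[
\varrho_p:=\min_{1\le i\le n}1/\|g_i\|_\infty,\qquad
\varrho_+:=\max_{i\in\IU}1/\|g_i\|_\infty ,
\]
and let $\bar\rho$ be the infimum of $\|\delta\|_\infty$ over the
$\delta\in\RHinf$ that stabilize all the $g_i$. The next theorem lists the
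entries of the table in \cite[Theorem~1]{Source}.

\begin{theorem}\label{thm:bounds}
Under Assumption~\ref{ass}, the following hold.
\begin{itemize}
\item[(a)] $\rho_f\le\rho_*\le\rho_h$ and
$\rho_f^G\le\rho_*^G\le\rho_h^G=\bar\rho$.
\item[(b)] $\rho_f^G\le\rho_f$, $\rho_*^G\le\rho_*$ and
$\rho_h^G\le\rho_h$. These are equalities if $H$ is stable and
\eqref{rank} holds.
\item[(c)] If $\IU\ne\emptyset$, then $\|G\|_\infty^{-1}\le\rho_f^G$ and
$\varrho_+\le\rho_h^G$.
\item[(d)] If $DAD^{-1}$ is normal for a diagonal $D>0$, then
$\varrho_p=\|DGD^{-1}\|_\infty^{-1}$. If also $\IU\ne\emptyset$, then
$\varrho_p\le\rho_*^G$.
\item[(e)] If $A$ is normal, then $\varrho_p=\|G\|_\infty^{-1}$. If also
$\IU\ne\emptyset$, then $\varrho_p\le\rho_f^G$.
\end{itemize}
\end{theorem}
\begin{proof}
The three classes of perturbations are nested, and by \eqref{modes},
$\delta I$ stabilizes $G$ exactly when $\delta$ stabilizes every $g_i$.
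This gives (a). Part (b) is Lemma~\ref{lem:char}(i) and (iii). Part (c) is
Lemma~\ref{lem:gain}, applied to $G$ and to each $g_i$ with $i\in\IU$.

In (d), we can choose $T$ in \eqref{modes} so that $DT$ is unitary, whence
$\|DGD^{-1}\|_\infty=\max_i\|g_i\|_\infty$. A diagonal $\Delta$ commutes
with $D$, so if it stabilizes $G$ it also stabilizes $DGD^{-1}$. Now apply
Lemma~\ref{lem:gain} to $DGD^{-1}$. Part (e) follows from (c) and the case
$D=I$ of (d).
\end{proof}

\begin{remark}\label{rmk:hyp}
The statement differs from \cite[Theorem~1]{Source} in two respects.
\begin{itemize}
\item For the equalities in (b), \cite{Source} also assumes that every
perturbed agent is stable. This is not needed.
\item The condition $\IU\ne\emptyset$ is not stated in \cite{Source},
although the definition of $\varrho_+$ presupposes it. The Appendix shows
that it excludes no case in which the lower bounds are true.
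\end{itemize}
\end{remark}

\section{Rank-One Case}
\label{sec:rankone}

This section adopts the setting of \cite[Theorem~2]{Source}.

\begin{ass}\label{ass:one}
The uncertainty is multiplicative: $w_{11}=0$, $w_{12}=w_m$ and
$w_{21}=h$. Both $h$ and $w_m$ are stable, and $w_m$ is outer, that is, it
has no zero in the CRHP. The matrix $A$ has rank one, and its nonzero
diagonal entries have one sign.
\end{ass}

Since $A$ is diagonalizable, $\lambda:=\tr A$ is its nonzero eigenvalue.
Define
\[
g:=\frac{\lambda w_mh}{1-\lambda h},
\]
and let $\nu$ be the number of CRHP poles of $g$. These poles are exactly
the CRHP zeros of $1-\lambda h$, because the numerator equals $w_m\ne0$ at
such a zero.

\subsection{Reduction to a Scalar Loop}

We have $\det(I-X)=1-\tr X$ whenever $\rank\,X\le1$. For diagonal $\Delta$,
it follows that $\chi=\det(I-h(I+w_m\Delta)A)$ is equal to
\[
\chi_\delta:=1-\lambda h-\lambda w_mh\delta=(1-\lambda h)(1-\delta g),
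\]
where $\delta:=\sum_i(a_{ii}/\lambda)\delta_i$. The weights
$a_{ii}/\lambda$ are nonnegative and sum to one. Hence
$\|\delta\|_\infty\le\|\Delta\|_\infty$, and every $\delta\in\RHinf$ arises
from $\Delta=\delta I$. Since $\chi_\delta(\infty)=1$,
Lemma~\ref{lem:char}(ii) yields
\begin{equation}\label{scalar}
\rho_*=\inf_{\delta\in\RHinf}
\{\|\delta\|_\infty:\ \chi_\delta\mbox{ has no CRHP zero}\}.
\end{equation}
With $\Delta=0$, the same lemma and Assumption~\ref{ass} give $\nu\ge1$.
We claim no novelty for this reduction; rank-one networks are also reduced
to a scalar loop in \cite{Companion}.

The CRHP zeros of $\chi_\delta$ are the CRHP poles of the feedback loop
$1=\delta g$, including any pole of $g$ cancelled by $\delta$. As usual,
$\delta$ {\em marginally stabilizes} $g$ if such poles exist and all of
them are imaginary and simple.

\subsection{Root Locus and Phase Change Rate}

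For a rational $f$, write $\theta_f(\omega):=\angle f(j\omega)$. At a point
where $f$ is finite and nonzero, differentiating $\log f(j\omega)$ gives
\begin{equation}\label{logder}
\frac{f'(j\omega)}{f(j\omega)}
=\theta_f'(\omega)-j\frac{d}{d\omega}\log|f(j\omega)|.
\end{equation}
The last term vanishes at a peak of the gain.

From now on, suppose that $g$ has a {\em unique peak} at $\omega_p\ge0$,
meaning that $\|g\|_\infty$ is finite and is attained only at
$\pm j\omega_p$. Let $\nu_p$ be the number of these points, so that
$\nu_p=1$ if $\omega_p=0$ and $\nu_p=2$ otherwise.

\begin{lemma}\label{lem:locus}
Let $\delta\in\RHinf$ satisfy $\|\delta\|_\infty\le1/\|g\|_\infty$, and put
$L:=\delta g$.
\begin{itemize}
\item[(i)] For $0\le t<1$, $\chi_{t\delta}$ has $\nu$ zeros in the ORHP.
\item[(ii)] $\delta$ marginally stabilizes $g$ if and only if
\begin{equation}\label{marg}
\nu=\nu_p,\quad L(j\omega_p)=1,\quad \theta_L'(\omega_p)>0 .
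\end{equation}
In that case $\chi_{t\delta}$ has no CRHP zero for all $t>1$ close enough
to $1$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\chi_{t\delta}$ is stable, affine in $t$, and equal to $1$ at
infinity. Over a fixed monic Hurwitz denominator, its numerator is thus a
monic polynomial of fixed degree, whose roots move continuously with $t$.
Since $1-\lambda h$ has no imaginary zero, the imaginary roots are the
solutions of $tL(j\omega)=1$. There are none for $0\le t<1$, so the number
of ORHP roots keeps its value $\nu$ from $t=0$. This proves (i).

At $t=1$ there is no imaginary root unless $L(j\omega_p)=1$. Both sides of
(ii) therefore require this equality, and we assume it. The imaginary
roots are then the $\nu_p$ points $\pm j\omega_p$. The gain of $L$ peaks
there, so \eqref{logder} and conjugate symmetry give
\[
L'(\pm j\omega_p)=\theta_L'(\omega_p)=:\tau .
\]
These roots are simple exactly when $\tau\ne0$. In that case each lies on
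a unique smooth branch $s(t)$ of roots, and differentiating $tL(s(t))=1$
gives
\begin{equation}\label{velocity}
s'(1)=-1/\tau .
\end{equation}

Suppose $\delta$ marginally stabilizes $g$. Then $\tau\ne0$, and the
$\nu\ge1$ roots in the ORHP all tend to the axis as $t\uparrow1$. They must
lie on these branches, so $\tau>0$ by \eqref{velocity}. All $\nu_p$
branches then arrive from the ORHP, and $\nu=\nu_p$.

Conversely, suppose \eqref{marg} holds. For $t$ just below $1$, the
$\nu_p$ branches lie in the ORHP and account for all $\nu$ roots there. At
$t=1$ the other roots are thus limits of OLHP roots, and they are not
imaginary, so they lie in the OLHP. This is marginal stability. For $t$
just above $1$ they remain in the OLHP, and the $\nu_p$ branches enter it
by \eqref{velocity}.
\end{proof}

It remains to find how large $\theta_L'(\omega_p)$ can be made. This is
the maximization problem solved in \cite{PCR}. We use the Schwarz--Pick
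lemma \cite[Ch.~I]{Garnett}: an analytic map $f$ of the ORHP into the open
unit disk satisfies
\begin{equation}\label{SP}
\left|\frac{f(s)-f(\zeta)}{1-f(s)\overline{f(\zeta)}}\right|
\le\left|\frac{s-\zeta}{s+\bar\zeta}\right|
\end{equation}
for all $s$ and $\zeta$ in the ORHP.

\begin{lemma}\label{lem:phase}
Let $|c|=1$, with $c$ real if $\omega_p=0$. Put $\mu:=|\Im c|/\omega_p$ if
$\omega_p>0$, and $\mu:=0$ otherwise. Among the $f\in\RHinf$ with
$\|f\|_\infty\le1$ and $f(j\omega_p)=c$, the maximum of
$\theta_f'(\omega_p)$ is attained and equals $-\mu$.
\end{lemma}
\begin{proof}
Let $s=\sigma+j\omega_p$ with $\sigma>0$. By \eqref{logder},
\begin{equation}\label{limit}
\lim_{\sigma\downarrow0}\frac{1-|f(s)|^2}{2\sigma}=-\theta_f'(\omega_p).
\end{equation}
The maximum principle gives $|f(s)|\le1$, so $\theta_f'(\omega_p)\le0$. If
$c$ is real, then $\mu=0$ and $f\equiv c$ attains this bound.

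If $c$ is not real, then $f$ is not constant, so it maps the ORHP into the
open disk. Take $\zeta=\bar s$ in \eqref{SP}. Since
$f(\bar s)=\overline{f(s)}$, we obtain
\[
2|s|\,|\Im f(s)|\le\omega_p|1-f(s)^2| .
\]
Square both sides, and use $|s|^2=\sigma^2+\omega_p^2$ and
$|1-f^2|^2=(1-|f|^2)^2+4(\Im f)^2$. The result is
\begin{equation}\label{brune}
2\sigma|\Im f(s)|\le\omega_p\,(1-|f(s)|^2).
\end{equation}
Together with \eqref{limit}, this gives $\theta_f'(\omega_p)\le-\mu$.

For equality, take $f(s)=\pm(a-s)/(a+s)$ with $a>0$. Then
$f(j\omega_p)=\pm e^{-j\phi}$, where $\phi=2\arctan(\omega_p/a)$ ranges
over $(0,\pi)$. Some choice of $a$ and of the sign therefore gives
$f(j\omega_p)=c$, and then
$\theta_f'(\omega_p)=-2a/(a^2+\omega_p^2)=-(\sin\phi)/\omega_p=-\mu$.
\end{proof}

Inequality \eqref{brune} is Brune's condition
$|\angle Z(s)|\le|\angle s|$ for the positive real function
$Z=(1+f)/(1-f)$.

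\subsection{Exact RIR}

Combining the two lemmas gives the second theorem.

\begin{theorem}\label{thm:one}
Let Assumptions~\ref{ass} and~\ref{ass:one} hold, let $g$ have a unique
peak at $\omega_p\ge0$, and write $\theta:=\theta_g$. Then
$\rho_*=1/\|g\|_\infty$ in each of the following cases.
\begin{itemize}
\item[(a)] $\omega_p=0$, $g$ has one unstable pole, and $\theta'(0)>0$.
\item[(b)] $\omega_p>0$, $g$ has two unstable poles, and
$\theta'(\omega_p)>|\sin\theta(\omega_p)|/\omega_p$.
\end{itemize}
Moreover, some $\delta\in\RHinf$ with
$\|\delta\|_\infty\le1/\|g\|_\infty$ marginally stabilizes $g$ if and only
if (a) or (b) holds.
\end{theorem}
\begin{proof}
Write $\delta=f/\|g\|_\infty$ with $\|f\|_\infty\le1$, and put
$c:=e^{-j\theta(\omega_p)}$, which is real if $\omega_p=0$. Condition
\eqref{marg} becomes
\[
\nu=\nu_p,\quad f(j\omega_p)=c,\quad
\theta'(\omega_p)+\theta_f'(\omega_p)>0 .
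\]
By Lemma~\ref{lem:phase}, some $f$ satisfies it exactly when $\nu=\nu_p$
and $\theta'(\omega_p)>\mu$, that is, when (a) or (b) holds. This proves
the last assertion. For such an $f$, Lemma~\ref{lem:locus}(ii) and
\eqref{scalar} give $\rho_*\le t/\|g\|_\infty$ for all $t>1$ close to $1$.
Lemma~\ref{lem:locus}(i) and \eqref{scalar} give
$\rho_*\ge1/\|g\|_\infty$.
\end{proof}

\begin{remark}
We add two comments on the hypotheses.
\begin{itemize}
\item The proof in \cite{Source} deduces from the sign condition that a
diagonal similarity makes $A$ normal. This step fails for
$A=\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$, since every
$DAD^{-1}$ is triangular but not diagonal. The proof above covers such
matrices.
\item Outerness was used only to ensure that $w_m$ and $1-\lambda h$ have
no common CRHP zero, so other zeros of $w_m$ can be allowed. A common CRHP
zero is a zero of every $\chi_\delta$ and forces $\rho_*=\infty$.
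\end{itemize}
\end{remark}

\section{Conclusion}
\label{sec:concl}

We have proved the two theorems of \cite{Source} using only linear algebra
and elementary complex analysis. The table of bounds
(Theorem~\ref{thm:bounds}) follows from a determinant identity and, for
unstable $G$, the minimum principle. The exact RIR for the rank-one
networks of Theorem~\ref{thm:one} follows from the direction in which the
roots cross the imaginary axis, and the Schwarz--Pick lemma determines
when that direction can be made leftward.

\appendix[The Case of Stable $G$]

Suppose $\IU=\emptyset$. Then $G$ is stable and $\Delta=0$ stabilizes it,
so $\rho_f^G=\rho_*^G=\rho_h^G=0$. On the other hand, $\|G\|_\infty^{-1}$
and $\varrho_p$ are positive, and $\varrho_+$ is undefined. The condition
$\IU\ne\emptyset$ is therefore necessary for the lower bounds in
Theorem~\ref{thm:bounds}.

If $H$ is stable and \eqref{rank} holds, Assumption~\ref{ass} excludes this
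case, by Lemma~\ref{lem:char}(iii) with $\Delta=0$. In general it does not.
Take $n=1$, $A=2$, $w_{11}=0$, $w_{21}=1$, and
\[
h=\frac1{s+1},\qquad w_{12}=\frac{s-1}{s+1}.
\]
The nominal map from $d_{h2}$ to $u$ is $(s+1)/(s-1)$, whereas $G=2$.

The bounds $\|G\|_\infty^{-1}$ and $\varrho_p$ on the radii of the network
itself remain valid when $G$ is stable, because then
$\rho_f=\rho_*=\rho_h=\infty$. Indeed, suppose that $\Delta$ stabilizes the
network, and let $Q$ be the closed-loop map from $d:=(d_a,d_{h2})$ to $w$.
The inputs $d_\delta=0$ and $d_{h1}=-(I-\Delta G)Qd$ depend stably on $d$
and give $w=Sd_{h1}+Qd=0$. The resulting map from $d$ to $(y,u)$ is thus
stable and equal to the nominal one, contrary to Assumption~\ref{ass}.

\begin{thebibliography}{99}

\bibitem{Anderson}
B.~D.~O. Anderson and S.~Vongpanitlerd, {\em Network Analysis and
Synthesis}. Prentice-Hall, 1973.

\bibitem{Brune}
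O.~Brune, ``Synthesis of a finite two-terminal network whose driving-point
impedance is a prescribed function of frequency,'' {\em J. Math. and
Phys.}, vol.~10, pp.~191--236, 1931.

\bibitem{Elowitz}
M.~B. Elowitz and S.~Leibler, ``A synthetic oscillatory network of
transcriptional regulators,'' {\em Nature}, vol.~403, pp.~335--338, 2000.

\bibitem{Garnett}
J.~B. Garnett, {\em Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{Source}
S.~Hara, Y.~Hori, T.~Iwasaki, C.-Y. Kao, and S.~Z. Khong, ``Robust
instability radius for networked dynamical systems: Upper and lower
bounds,'' arXiv:2608.18561, 2026.

\bibitem{Companion}
S.~Hara, Y.~Hori, T.~Iwasaki, C.-Y. Kao, and S.~Z. Khong, ``Exact robust
instability analysis for networked dynamical systems with biological
application,'' arXiv:2608.18553, 2026.

\bibitem{Neuron}
S.~Hara, T.~Iwasaki, and Y.~Hori, ``Robust instability analysis with
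application to neuronal dynamics,'' arXiv:2003.01868, 2020.

\bibitem{Margin}
S.~Hara, T.~Iwasaki, and Y.~Hori, ``Instability margin analysis for
parametrized LTI systems with application to repressilator,''
{\em Automatica}, vol.~136, 2022.

\bibitem{PCR}
S.~Hara, C.-Y. Kao, S.~Z. Khong, T.~Iwasaki, and Y.~Hori, ``Exact
instability margin analysis and minimum-norm strong stabilization---Phase
change rate maximization,'' {\em IEEE Trans. Automatic Control}, vol.~69,
pp.~2084--2099, 2024.

\bibitem{Inoue}
M.~Inoue {\em et al.}, ``An instability condition for uncertain systems
toward robust bifurcation analysis,'' in {\em Proc. European Control
Conf.}, 2013, pp.~3264--3269.

\bibitem{Discrete}
C.-Y. Kao, S.~Z. Khong, S.~Hara, and Y.-J. Lin, ``Exact instability radius
of discrete-time LTI systems,'' arXiv:2407.02802, 2024.

\bibitem{Youla}
D.~C. Youla, J.~J. Bongiorno, Jr., and C.~N. Lu, ``Single-loop
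feedback-stabilization of linear multivariable dynamical plants,''
{\em Automatica}, vol.~10, pp.~159--173, 1974.

\end{thebibliography}

\end{document}
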